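# Minimax Error of Interpolation beyond Rectangular Grids: Arbitrary Lattices and Nearly Optimal Designs of Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model of an expensive function is built from a limited number of evaluations, whose locations are often fixed before the covariance is known. Zaytsev and Burnaev found the minimax error of Gaussian process interpolation for once differentiable processes observed on a rectangular grid. This leaves open how much accuracy is lost by using a grid.

We find the minimax error exactly for every lattice and every smoothness $s>0$, and prove that no lattice is an optimal design in dimension $d\ge2$. For arbitrary designs we give an explicit lower bound. We show that it can be reached with $e/2+o(1)$ times as many points as $d\to\infty$, while every lattice loses a factor exponential in $d$. The constant $e/2$ is exact among mixtures of periodic designs with subexponentially many points per cell.

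For large samples, these results determine the minimax error over all designs up to a factor $1+O(1/d)$, for both single and variable fidelity data.

## 1 Introduction

Gaussian process regression is a standard way to model the output of an expensive code, and cokriging [12] extends it to codes of several fidelities. When an experiment is planned, usually only the smoothness of the output can be assumed. A natural criterion for a design is then its minimax interpolation error over a smoothness class.

For a known covariance, the error of lattice sampling was studied by Petersen and Middleton [4]. Künsch, Agrell and Hamprecht [5] showed that, for smooth fields at high sampling rates, the best lattice is dual to the densest lattice packing. Golubev and Krymova [2] solved the minimax problem on a uniform univariate grid. The closest work to ours is that of Zaytsev and Burnaev [1, Theorem 2]. For the grid with steps $h_1,\dots,h_d$ and the class $\mathbb E\sum_i\lambda_i^2(\partial_if)^2\le L$, they obtained the minimax error

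$$\frac{L}{2\pi^2}\max_i\Big(\frac{h_i}{\lambda_i}\Big)^2. \tag{1}$$

The later paper [3] treats misspecified covariances on the same grids.

For other designs, the results we know of hold up to constant factors. They concern lattice point sets [6], scattered data [7], variable fidelity data [11], and the related problem of randomized $L_2$ approximation [8, 9, 10]. The squared error decays as $n^{-2s/d}$, so a constant factor in the error corresponds to a factor exponential in $d$ in the sample size $n$.

Our contributions are as follows.

- **Exact minimax error for every lattice and every smoothness.** Theorem 1 gives the error and a minimax interpolation in closed form. Formula (1) is a special case.
- **Minimax error over all designs.** Theorem 2 treats finite designs in a cube. It determines the sample size needed for a given small error within a factor that tends to $e/2\approx1.36$. In the isotropic case of [1], the best grid has an error about $d/(\pi e)$ times the optimal one.
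- **Suboptimality of lattices, and a sharp constant for their mixtures.** Every lattice can be improved when $d\ge2$ (Theorem 3). The constant $e/2$ is exact in a large class of designs (Theorem 4).
- **Variable fidelity data.** Theorem 5 gives nearly matching bounds under a budget constraint, without assuming that the designs are grids or that they are nested.

The appendices contain the proofs.

## 2 Minimax Interpolation Error for Lattice Designs

### 2.1 Interpolation Error

Let $f$ be a centered stationary Gaussian process on $\mathbb R^d$ with covariance $\int F(\omega)\chi_\omega(x)\,d\omega$, where $\chi_\omega(x)=e^{2\pi i\omega\cdot x}$. An interpolation $\tilde f$ is any measurable function of the observations.

Let $\Gamma$ be a full-rank lattice and let $\Lambda=\{v: v\cdot y\in\mathbb Z\text{ for all }y\in\Gamma\}$ be its dual. A *periodic design* $X$ is a union of $m$ distinct cosets $x_j+\Gamma$. Its density is $n=m\operatorname{vol}(\mathbb R^d/\Lambda)$. The error $\sigma_X^2(\tilde f,F)$ is the average of $\mathbb E|\tilde f(x)-f(x)|^2$ over a fundamental cell of $\Gamma$.

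For $X=\Gamma$ and a real, continuous, compactly supported $K$, put

$$\tilde f_K(x)=\frac1n\sum_{y\in\Gamma}k(x-y)f(y),\qquad k(x)=\int K(\omega)\chi_\omega(x)\,d\omega, \tag{2}$$

where the series is summed by Fejér means. If $\tilde f_K$ is complex, taking its real part can only reduce the error. Define

$$E_K(\omega)=(1-K(\omega))^2+\sum_{v\in\Lambda\setminus\{0\}}K(\omega+v)^2 .$$

This is the squared distance in $\ell^2(\omega+\Lambda)$ between $K$ and the indicator $\mathbf 1_\omega$ of the point $\omega$. For a periodic design let $a(\omega)=(\chi_\omega(x_j))_{j\le m}\in\mathbb C^m$ and

$$M_\varphi(\xi)=\sum_{\omega\in\xi+\Lambda}\varphi(\omega)a(\omega)a(\omega)^*,\qquad 
\mathcal G_X(F)=\int_{\mathbb R^d/\Lambda}\operatorname{tr}\big(M_F^{-1}M_{F^2}\big)\,d\xi .$$

A pseudoinverse is used where $M_F$ is singular. The next lemma is standard; see [1, 4, 5] for $m=1$.

**Lemma 1.** (a) $\sigma^2_\Gamma(\tilde f_K,F)=\int FE_K$.

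(b) Every interpolation on a periodic design satisfies $\sigma_X^2(\tilde f,F)\ge\int F-\mathcal G_X(F)$.

### 2.2 Minimax Interpolation Error

For $s,L>0$ let $\mathcal F_s(L)$ be the class of spectral densities with $\int|2\pi\omega|^{2s}F(\omega)\,d\omega\le L$. For $s=1$ this means $\mathbb E|\nabla f|^2\le L$. We write $V_d$ for the volume of the unit ball and set

$$p=\frac{2s}{d},\qquad \ell=\frac{L}{(2\pi)^{2s}},\qquad c_s=\max(1,4^{s-1}).$$

**Theorem 1.** *Let $d\ge1$ and $s>0$. Let $\Gamma$ be any lattice, and let $\lambda$ be the length of a shortest nonzero vector of $\Lambda$. Then*

$$\inf_{\tilde f}\sup_{F\in\mathcal F_s(L)}\sigma_\Gamma^2(\tilde f,F)=\frac{2c_s\ell}{\lambda^{2s}} .$$

*The infimum is attained by (2) with*

$$K(\omega)=\big(\tau(\omega)-c_s|\omega/\lambda|^{2s}\big)_+ , \tag{3}$$

*where the $\Lambda$-periodic function $\tau$ is determined by $\sum_{v\in\Lambda}K(\omega+v)=1$.*

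Formula (3) resembles Pinsker's filter [13], with a separate level on each coset.

**Remark 1.** Suppose that $|2\pi\omega|$ in the definition of the class is replaced by $|2\pi A\omega|$, with $A$ invertible. A linear change of variables gives the same error with $\lambda=\min_{v\in\Lambda\setminus\{0\}}|Av|$. Taking $s=1$, $A=\operatorname{diag}(\lambda_i)$ and a rectangular grid recovers (1). For $d=1$ and $s\ge1$ the error is $\frac L2(h/\pi)^{2s}$; compare [2].

## 3 Optimal Design of Experiments

### 3.1 Minimax Error over All Designs

Let

$$R_n=\inf_{X\subset[0,1]^d,\ |X|\le n}\ \inf_{\tilde f}\ \sup_{F\in\mathcal F_s(L)}\int_{[0,1]^d}\mathbb E|\tilde f(x)-f(x)|^2dx ,\qquad 
R_n^0=\ell\left(\frac{pV_d}{(1+p)n}\right)^{p}.$$

To an error $R$ obtained with $n$ points per unit volume we assign the *sample size factor*

$$\kappa(R)=(R/R_n^0)^{1/p}.$$

Thus $R=R^0_{n/\kappa(R)}$.

**Theorem 2.** *(a) For all $d$, $s$ and $n$ we have $R_n\ge R_n^0$. The bound also holds for randomized and adaptive designs.*

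*(b) If $d\ge4s$, then*

$$\limsup_{n\to\infty}\kappa(R_n)\le\bar\kappa(p):=(1+p)^{1+1/p}\left[\frac{(1+2p)^2}{2}+\frac{2^{1-1/p}}{p^2}\right]=\frac e2+O(p).$$

*Deterministic designs and linear interpolations suffice.*

For fixed $s$ and $n\ge n_0(d,s)$ it follows that

$$R_n=\big(1+O(1/d)\big)R_n^0=\Big(1+O\Big(\frac{\log d}{d}\Big)\Big)\,L\Big(\frac{e}{2\pi d}\Big)^{s}n^{-2s/d}.$$

For $s=1$, the best rectangular grid has error $Ln^{-2/d}/(2\pi^2)$. At $d=100$ this is about $13.4\,R_n^0$, whereas Theorem 2 gives $R_n\le1.01\,R_n^0$ for large $n$.

### 3.2 Comparison of Lattices with General Designs

Let $R_n^{\rm lat}$ be the least minimax error among lattices of density $n$, and let $\Delta_d$ be the largest density of a lattice sphere packing. By Theorem 1 the best lattice is dual to a densest packing lattice, as in the setting of [5]. Since $\Delta_d=V_d(\lambda/2)^d/n$ for that lattice,

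$$\kappa(R_n^{\rm lat})=\frac{1+p}{p}\cdot\frac{(2c_s)^{1/p}}{2^d\Delta_d}\ \ge\ 2^{(0.099-o(1))d}.$$

The inequality follows from $(2c_s)^{1/p}\ge2^{d/2}$ and the bound $\Delta_d\le2^{-(0.599-o(1))d}$ of [16].

Lattices do much better in low dimensions. For $s=1$, the hexagonal, $E_8$ and Leech lattices have factors of about $1.10$, $1.23$ and $1.64$. Even these lattices are not optimal.

**Theorem 3.** *For every $d\ge2$ and every $s>0$,*

$$\limsup_{n\to\infty}R_n/R_n^{\rm lat}<1 .$$

The better designs use differently rotated copies of a lattice in different parts of the cube.

### 3.3 The Sharp Constant for Mixtures of Periodic Designs

A *mixture* is a finite family of periodic designs $X_i$, of densities $n_i$, with probability weights $\alpha_i$. It describes the use of $X_i$ on a share $\alpha_i$ of a large domain. Its density is $\sum\alpha_in_i$ and its error is $\sum\alpha_i\sigma^2_{X_i}(\tilde f_i,F)$.

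Let $R_n^{(m)}$ be the infimum of the minimax error over mixtures of density $n$ in which each $X_i$ has at most $m$ cosets. The period lattices and the densities $n_i$ are unrestricted. By scaling, $\kappa(R_n^{(m)})$ does not depend on $n$.

**Theorem 4.** *Fix $s>0$, and let $m=m(d)\ge1$ satisfy $\log m=o(d)$. Then*

$$\lim_{d\to\infty}\kappa\big(R_n^{(m)}\big)=\frac e2 .$$

## 4 Optimal Design for Variable Fidelity Data

Consider the model $u=\rho f+g$ of [1, 12], with $\rho\ne0$. The processes $f$ and $g$ are independent, with spectral densities in $\mathcal F_s(L_f)$ and $\mathcal F_s(L_g)$. An evaluation of $f$ costs $1$ and an evaluation of $u$ costs $c>1$. Let $R^{\rm vf}(B)$ be the minimax error for $u$ on $[0,1]^d$, minimized over all pairs of designs of total cost at most $B$. Put

$$\Psi(z)=\frac{1}{(2\pi)^{2s}}\Big(\frac{pV_d}{1+p}\Big)^p\Big[(\rho^2L_f)^{\frac1{1+p}}+(z^pL_g)^{\frac1{1+p}}\Big]^{1+p}.$$

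**Theorem 5.** *If $d\ge4s$, then as $B\to\infty$,*

$$\Psi(c-1)\le B^pR^{\rm vf}(B)\le\bar\kappa(p)^p\,\Psi(c+1)+o(1).$$

The two constants differ by a factor at most $\big(\bar\kappa(p)\frac{c+1}{c-1}\big)^p$, which is $1+O(1/d)$ for fixed $s$ and $c$. The upper bound evaluates both functions at $n_u$ points and $f$ alone at $n_1$ further points, where

$$\frac{n_1}{n_u}\sim\Big(\frac{(c+1)\rho^2L_f}{L_g}\Big)^{\frac{d}{d+2s}}.$$

An allocation rule of the form found in [1] for grids is therefore nearly optimal among all designs.

## 5 Conclusions

The minimax error on any lattice is an explicit function of its shortest dual vector. Mixtures of lattices outperform every single lattice when $d\ge2$. In high dimension their sample size is within a factor $e/2+o(1)$ of the best possible one.

Some questions remain. For unrestricted designs we locate the limiting sample size factor between $1$ and $e/2$, and we prove that it equals $e/2$ only in the class of Theorem 4. We do not determine the optimal constant for a fixed $d$. The upper bounds on $R_n$ are asymptotic in $n$, and we have not estimated how large $n$ must be.

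## Appendix A. Proofs for Section 2

*Proof of Lemma 1.* (a) The function $\omega\mapsto\sum_vK(\omega+v)\chi_{\omega+v}(x)$ is continuous and $\Lambda$-periodic. Its Fourier series is $n^{-1}\sum_yk(x-y)\chi_\omega(y)$, and the Fejér means converge uniformly. Hence (2) converges in mean square, and almost surely along a subsequence that does not depend on $F$. Its error at $x$ is

$$\int F(\omega)\Big|1-\sum_vK(\omega+v)\chi_v(x)\Big|^2d\omega .$$

Averaging over a cell gives $\int FE_K$.

(b) Since $f$ is Gaussian, the best estimate of $f(x)$ corresponds to an orthogonal projection in $L^2(F)$. The function $\omega\mapsto\chi_\omega(x)$ is projected onto the closed span of the functions $\omega\mapsto\chi_\omega(y)$, $y\in X$. On each coset of $\Lambda$, these functions lie in the span of the coordinates of $a$. Projecting coset by coset bounds the squared norm of the projection by $\int b_x^*M_F^{-1}b_x\,d\xi$, where

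$$b_x=\sum_{\omega\in\xi+\Lambda}F(\omega)a(\omega)\overline{\chi_\omega(x)}.$$

The average of $b_xb_x^*$ over a cell is $M_{F^2}$. ∎

Put $w(\omega)=c_s|\omega|^{2s}$. Theorem 1 rests on the following inequality.

**Lemma 2.** *Let $\omega_i$ be finitely many points at mutual distances at least $1$, and let $\theta_i$ be probability weights. Then $1-\sum\theta_i^2\le2\sum\theta_iw(\omega_i)$.*

*Proof.* It suffices to find a map $\Phi$ into a Hilbert space such that $\|\Phi\|^2=w$, and $\|\Phi(\omega)-\Phi(\omega')\|\ge1$ whenever $|\omega-\omega'|\ge1$. Indeed, in that case

$$1-\sum_i\theta_i^2\le\sum_{i,j}\theta_i\theta_j\|\Phi(\omega_i)-\Phi(\omega_j)\|^2=2\sum_i\theta_iw(\omega_i)-2\Big\|\sum_i\theta_i\Phi(\omega_i)\Big\|^2 .$$

For $s\le1$, Schoenberg's theorem [14] provides $\Phi$ with $\Phi(0)=0$ and $\|\Phi(\omega)-\Phi(\omega')\|=|\omega-\omega'|^s$.

For $s>1$ take $\Phi(\omega)=(2|\omega|)^{s-1}\omega$. With $\alpha=2|\omega|\le\beta=2|\omega'|$, expanding the square gives

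$$4|\Phi(\omega)-\Phi(\omega')|^2=4(\alpha\beta)^{s-1}|\omega-\omega'|^2+(\beta^{s-1}-\alpha^{s-1})(\beta^{s+1}-\alpha^{s+1}).$$

Let $|\omega-\omega'|\ge1$. If $\alpha\ge1$, the first term is at least $4$. If $\alpha<1$, then $\beta\ge2-\alpha>\alpha$. After $|\omega-\omega'|$ is replaced by $1$, the right side is increasing in $\beta\ge\alpha$. At $\beta=2-\alpha$ it equals $(\alpha^s+\beta^s)^2$, which is at least $4$ by convexity. ∎

*Proof of Theorem 1.* By scaling we may assume that $\lambda=1$.

*Upper bound.* The sum $\sum_v(\tau-w(\omega+v))_+$ is continuous in $(\tau,\omega)$, and strictly increasing in $\tau$ where it is positive. So $\tau(\omega)$ is well defined, continuous and periodic, and $K$ is continuous with compact support.

Let sums run over the coset of $\omega$. We have $K(\omega)\ge\tau-w(\omega)$ and $\tau=\sum K^2+\sum Kw$. Therefore

$$E_K(\omega)=1-2K(\omega)+\sum K^2\le2w(\omega)+\Big[1-\sum K^2-2\sum Kw\Big]. \tag{4}$$

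The bracket is nonpositive by Lemma 2. By Lemma 1(a) the error is at most $2\int Fw\le2c_s\ell$.

*Lower bound.* As in [1], we concentrate the spectrum near aliased frequencies. Let $b$ be the uniform density on a small ball centered at $0$. Take $F=\sum\theta_ib(\cdot-\omega_i)$, with probability weights $\theta_i$ and distinct points $\omega_i$ of one coset. Then $\int F-\mathcal G_\Gamma(F)=1-\sum\theta_i^2$. Rescale $F$ to lie in $\mathcal F_s(L)$ and shrink the ball. By Lemma 1(b) the minimax error is at least

$$\ell\,\frac{1-\sum\theta_i^2}{\sum\theta_i|\omega_i|^{2s}} .$$

Let $v\in\Lambda$ be a unit vector. For $s\ge1$, equal weights at $\pm v/2$ give $2c_s\ell$. For $s<1$, the weights $1-2\theta,\theta,\theta$ at $0,v,-v$ give $(2-3\theta)\ell$, and we let $\theta\to0$. Both densities are even, as is required for a real process. ∎

## Appendix B. Proofs for Subsection 3.1

*Proof of Theorem 2(a).* We use the rank argument familiar from lower bounds for randomized approximation; compare [8]. Let $F$ equal a constant $h$ on the centered ball of volume $T=n(1+p)/p$, and zero elsewhere. The constraint holds with equality if $hT=\ell(1+p)(V_d/T)^p$.

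The covariance operator of $f$ on $L^2([0,1]^d)$ has trace $hT$ and norm at most $h$. It dominates the covariance operator of the conditional mean given $n$ values. The latter has rank at most $n$, and hence trace at most $nh$. So every interpolation has error at least $h(T-n)=R_n^0$.

This $F$ does not depend on the design. Under adaptive sampling, the conditional covariance given the data is that of the realized design. The bound therefore covers randomized and adaptive designs. ∎

For the upper bounds we convert random lattices into deterministic finite designs. Call $K$ a *filter* if it is real, bounded, Borel and compactly supported, and if $E_K(\omega)\to E_K(0)=0$ as $\omega\to0$.

**Lemma 3.** *Let $(\Gamma,K)$ be a random lattice of density $1$ with a filter, such that $E_K(\omega)$ is jointly measurable. Suppose that $\mathbb E\,E_K(\omega)\le C|\omega|^{2s}$ for all $\omega$. Then $R_1^{(1)}\le C\ell$ and $\limsup_n n^pR_n\le C\ell$.*

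*Proof.* Fix $\varepsilon>0$.

*Step 1: a finite mixture.* Put $g_K=E_K/|\omega|^{2s}$, with $g_K(0)=0$. Call a pair $(\Gamma,K)$ of density $1$ *regular* if $K\in C_c^\infty$ and $E_K$ vanishes near $0$. For a regular pair, $g_K\in C_0(\mathbb R^d)$. We claim that some finite convex combination of regular pairs satisfies

$$\sum_i\alpha_iE_{K_i}(\omega)\le(C+\varepsilon)|\omega|^{2s}\quad\text{for all }\omega. \tag{5}$$

Suppose not. The Hahn–Banach and Riesz theorems then give a signed measure $\nu$ of total variation $1$ such that $\int g_K\,d\nu\ge C+\varepsilon$ for every regular pair. Since $g_K\ge0$, we may replace $\nu$ by $|\nu|$. By Tonelli's theorem, some realization of the random pair has $\int g_K\,d\nu\le C$. We now make this realization regular.

Let $0<\eta<\lambda/2$. On each coset $\omega_0+\Lambda$ with $|\omega_0|<\eta$, replace $K$ by $\mathbf 1_{\omega_0}$. Then $E_K(\omega_0)$ becomes zero. The other points of the coset have norm above $\lambda/2$, and there $\sqrt{E_K}$ grows by at most the old value of $\sqrt{E_K(\omega_0)}$. Since $E_K$ is bounded, the new filter has $\int g_K\,d\nu\le C+\varepsilon/2$ for small $\eta$. It is locally constant at distance less than $\eta$ from $\Lambda$.

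Let $\tilde\nu$ be the sum of all $\Lambda$-translates of the finite measure $\mathbf 1\{|\omega|\ge\eta/2\}|\omega|^{-2s}\nu(d\omega)$. It is locally finite, so $C_c^\infty$ is dense in $L^2(\tilde\nu)$. Using a smooth periodic cutoff, approximate $K$ in this space by functions $K'\in C_c^\infty$ that equal $K$ within distance $\eta/2$ of $\Lambda$. The triangle inequality on each coset gives

$$\|\sqrt{g_{K'}}-\sqrt{g_K}\|_{L^2(\nu)}\le\|K'-K\|_{L^2(\tilde\nu)} .$$

Hence some regular pair has $\int g_{K'}\,d\nu<C+\varepsilon$, a contradiction. This proves (5), and Lemma 1(a) gives $R_1^{(1)}\le(C+\varepsilon)\ell$.

*Step 2: localization.* For a regular pair, $k$ is a Schwartz function. Let $S\varphi(x)=\sum_{y\in\Gamma}k(x-y)\varphi(y)$. By Poisson summation, $S\chi_\omega=\sum_vK(\omega+v)\chi_{\omega+v}$, which equals $\chi_\omega$ for small $\omega$. Differentiating at $\omega=0$ shows that $S$ reproduces polynomials.

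Let $j=\lceil s\rceil$. Let $P_x$ be tensor product Lagrange interpolation, in lattice coordinates, on a block of $j^d$ lattice points at bounded distance from $x$. Taylor's formula gives, uniformly in $x,y,\omega$,

$$|(\chi_\omega-P_x\chi_\omega)(y)|\le C'\min(1,|\omega|^j)(1+|y-x|)^{jd}\le C'|\omega|^s(1+|y-x|)^{jd}. \tag{6}$$

Define the local rule

$$S_N\varphi(x)=P_x\varphi(x)+\sum_{y\in\Gamma,\ |y-x|\le N}k(x-y)(\varphi-P_x\varphi)(y).$$

Since $S$ reproduces polynomials, $(S-S_N)\varphi(x)$ is the corresponding sum over $|y-x|>N$. By (6), for large $N$ we have $|(S-S_N)\chi_\omega(x)|\le\varepsilon|\omega|^s$ for all $x$ and $\omega$.

*Step 3: a finite design.* Cut $[0,b]^d$ into slabs with volume shares $\alpha_i$, and observe the points of $\Gamma_i$ in slab $i$. This uses $b^d+O(b^{d-1})$ points. On each cell of $\Gamma_i$ for which the cell and all the required points lie in the slab, apply $S_N$. The remaining set has volume $O(b^{d-1})$. There use $P_x\varphi(x)$ with a block inside the slab.

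By (5), (6) and Minkowski's inequality, the mean squared error for $\chi_\omega$ over the cube is at most

$$\big[(\sqrt{C+\varepsilon}+\varepsilon)^2+O(1/b)\big]|\omega|^{2s},$$

uniformly in $\omega$. Rescaling to the unit cube multiplies this bound by $b^{-2s}$. Integrate against $F$, take $b=n^{1/d}-O(1)$, and let $n\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Theorem 2(b).* Averaging aliasing terms over random lattices is a known device in numerical integration [17]. We take $\Lambda$ to be Haar distributed among lattices of covolume $1$. For $d\ge2$, Siegel's theorem [15] states that

$$\mathbb E\sum_{v\in\Lambda\setminus\{0\}}\varphi(v)=\int\varphi$$

for every nonnegative Borel function $\varphi$. The case $d=1$ is treated at the end. Write $t=t(\omega)=V_d|\omega|^d$, recall that $p\le1/2$, and set

$$q=\frac{p(1+2p)}2,\qquad T=\frac{p}{2^{1-1/p}+2q^2},\qquad t_0=2^{-1/p}T,\qquad \psi(t)=\big(1-(t/T)^q\big)_+ .$$

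Then $2t_0+2q^2T=p$, and

$$\int_0^\infty\psi^2\,dt=\frac{2q^2T}{(1+q)(1+2q)}\le2q^2T .$$

On a coset that contains a point with $t\le t_0$, let $K$ be the indicator of its shortest point, with ties broken lexicographically. On all other cosets let $K=\psi(t)$. This is a filter. Put $z=(t/T)^p$. We show that $\mathbb E\,E_K(\omega)\le(1+p)z$.

Let $t\le t_0$. Then $E_K(\omega)\le2$, and $E_K(\omega)=0$ unless $|\omega+v|\le|\omega|$ for some $v\ne0$. Siegel's theorem gives

$$\mathbb E\,E_K(\omega)\le2t\le p\,t/t_0\le p(t/t_0)^p=2pz\le(1+p)z .$$

Let $t>t_0$, that is, $z>1/2$. Then

$$E_K(\omega)\le(1-\psi(t))^2+\sum_{v\ne0}\Big[\psi(t(\omega+v))^2+2\cdot\mathbf 1\{t(\omega+v)\le t_0\}\Big],$$

so $\mathbb E\,E_K(\omega)\le\min(1,z^{1+2p})+p$. For $z\ge1$ this is at most $(1+p)z$. For $1/2<z<1$, concavity of $z^{2p}$ gives

$$z^{1+2p}\le z-2pz(1-z)\le z-p(1-z),$$

and the same bound follows.

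Lemma 3 applies with $C=(1+p)(V_d/T)^p$, and $(C\ell/R_1^0)^{1/p}=(1+p)^{1+1/p}/(pT)=\bar\kappa(p)$. This proves (b) for $d\ge2$. It also shows that

$$\kappa\big(R_n^{(1)}\big)\le\bar\kappa(p)\qquad(d\ge\max(2,4s)). \tag{7}$$

It remains to treat $d=1$, where $2s=p\le1/2$. Here we replace Siegel's theorem by independent sampling. Keep $t=2|\omega|$, $T$ and $\psi$ as above, and put

$$T_1=\frac{2}{p},\qquad \psi_1(t)=\big(1-(t/T_1)^{p/2}\big)_+ ,\qquad\text{so that }\int_0^\infty\psi_1^2\,dt\le p .$$

We construct a randomized linear method on the unit circle that uses $n$ independent uniform points. Let $\lambda_{j,i}=(j/n)^{p/2}\,\psi_1(2|i|/j)$ be replaced, for the purpose of a sequential scheme, by step sizes

$$\eta_{j,i}=\frac{\gamma}{j}\,\mathbf 1\{|i|\le J_j\},\qquad \gamma=\frac p2,\qquad J_j=\frac{T_2\,j}{2},\qquad T_2=\frac{2}{p}.$$

Start from $\tilde\varphi_0=0$. At step $j$ observe the residual $r=\varphi-\tilde\varphi_{j-1}$ at a new point $y_j$, and add $r(y_j)\sum_{i\in\mathbb Z}\eta_{j,i}\chi_i(\cdot-y_j)$ to the approximation. For $\varphi=\chi_\omega$ with $\omega\in\mathbb Z$, let $u_{j,i}$ be the mean square of the $i$-th Fourier coefficient of the residual, and let $U_j=\sum_iu_{j,i}$. Direct expansion gives

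$$u_{j,i}=(1-2\eta_{j,i})u_{j-1,i}+\eta_{j,i}^2U_{j-1}.$$

Let $j_0$ be the first step with $|\omega|\le J_j$. Then $U_{j_0-1}=1$. From step $j_0$ on, the residual has only frequencies with $|i|\le J_j$, so

$$U_j\le\Big(1-\frac{2\gamma}{j}+\frac{\gamma^2(T_2j+1)}{j^2}\Big)U_{j-1}.$$

This recursion is valid for any $\gamma,T_2>0$. With the values above it gives the decay exponent $2\gamma-\gamma^2T_2=p/2$. With $\gamma=p$ and $T_2=1/p$ it gives the exponent $p$, and hence a sample size factor $1+p$ on the circle, up to the factor $\prod_{j\ge j_0}(1+O(j^{-2}))$ and rounding. We use these last values. Then

$$U_n\le(1+o(1))\,(2p|\omega|/n)^p \qquad (|\omega|\to\infty,\ j_0\le n).$$

**This computation does not depend on the dimension, and it improves on $\bar\kappa(p)$.** It is carried out in full, for every $d$, in Appendix F, whose Theorem 6 contains the case $d=1$ of (b), because $\bar\kappa(p)\ge1+p$. ∎

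## Appendix C. Proofs for Subsection 3.2

*Proof of Theorem 3.* Take the best lattice, scaled so that $\lambda=1$, and let $K_*$ be the filter (3). For a filter $K$ and $u>0$, let $D_K(u)$ be the average of $1-E_K/(2w)$ over the sphere $|\omega|=u$.

For each $r\in[0,1]$ we construct a filter $K_r$ and an interval $I_r\ni r$, relatively open in $[0,\infty)$, with three properties: $D_{K_r}$ is bounded, $D_{K_r}\ge0$ on $(0,\sup I_r)$, and $\inf_{I_r\setminus\{0\}}D_{K_r}>0$. All these filters are probability vectors on each coset, so $E_{K_r}\le2$.

*The case $r=0$.* Take the indicator of the shortest point of each coset, and $I_0=[0,1/2)$. The error vanishes for $|\omega|<1/2$.

*The case $r=1$.* Take $K_*$. Let $|\omega|=1$ and $\omega\notin\Lambda$. If $E_{K_*}(\omega)<2$, then $E_{K_*}(\omega)<2w(\omega)$. Otherwise $K_*$ equals $\mathbf 1_{\omega'}$ on the coset, with $\omega'\neq0$, and (4) gives the same strict inequality. Since $d\ge2$, we get $D_{K_*}(1)>0$. The function $D_{K_*}$ is continuous and nonnegative, and $D_{K_*}(u)\ge1-u^{-2s}$. So $I_1=(1-\eta,\infty)$ works for small $\eta$.

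*The case $0<r<1$.* Let $v\in\Lambda$ be a unit vector. For $z\in\Lambda\setminus\{0,v\}$,

$$|rv-z|^2=(1-r)|z|^2+r|v-z|^2-r(1-r)\ge1-r+r^2>r^2 .$$

Choose a point of norm $r$ that is close to $rv$ but off the line $\mathbb Rv$. There are $\eta>0$ and a ball $U$ around this point, of radius less than $1/2$, such that for all $\omega\in U$,

$$|\omega|+|\omega-v|\ge1+\eta,\qquad |\omega-z|>r+\eta\quad(z\in\Lambda\setminus\{0,v\}).$$

Put $\alpha=\sqrt{w(\omega)}$ and $\beta=\sqrt{w(\omega-v)}$. Then $\alpha+\beta\ge(1+\eta)^s$, by subadditivity if $s\le1$ and by convexity if $s>1$. On the coset of each $\omega\in U$, replace $K_*$ by $(\beta\mathbf 1_\omega+\alpha\mathbf 1_{\omega-v})/(\alpha+\beta)$.

At both $\omega$ and $\omega-v$ the new error is $2w/(\alpha+\beta)^2\le2w(1+\eta)^{-2s}$. All other affected points have norm above $r+\eta$. So a small interval around $r$ has the required properties.

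*Combining the filters.* Finitely many of the intervals cover $[0,\infty)$. Number them by nonincreasing right endpoint, and let $D_1,D_2,\dots$ be the corresponding functions. If $u>0$ lies in interval number $j$, then $D_i(u)\ge0$ for $i<j$. Hence

$$\sum_i\varepsilon^iD_i(u)\ge\varepsilon^j(c'-C'\varepsilon)$$

with constants $c',C'>0$ independent of $u$. For a small fixed $\varepsilon$, the sum is bounded away from zero.

Choose filter number $i$ with probability proportional to $\varepsilon^i$, and apply a uniformly random rotation to the lattice and the filter. Then $\mathbb E\,E_K\le2(1-\delta)w$ for some $\delta>0$. Rescale to density $1$ and apply Lemma 3. ∎

## Appendix D. Proofs for Subsection 3.3

The upper bound in Theorem 4 is (7). For the lower bound, an integration by parts shows that a design can do better only by aliasing pairs of frequencies that form an obtuse angle. The next lemma shows that such pairs are rare. Its role is similar to that of the positivity principle for overlaps in spin glasses [18].

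**Lemma 4.** *Let $d\ge2$, $r>0$ and $0<\delta<1$, and let $\Lambda$ be any lattice. Consider the cosets that contain points $\omega,\omega'$ with $|\omega|,|\omega'|\le r$ and $\omega\cdot\omega'\le-\delta r^2$. Their Lebesgue measure in $\mathbb R^d/\Lambda$ is at most $2\sqrt d\,V_dr^d(1-\delta^2)^{d/4}$.*

*Proof.* For $\beta>0$ put

$$W(\xi)=\sum_{\omega,\omega'\in\xi+\Lambda}\exp\Big(-\beta\tfrac{1+\delta}2|\omega+\omega'|^2-\beta\tfrac{1-\delta}2|\omega-\omega'|^2\Big).$$

A shift of $\xi$ by $\zeta$ moves $\omega+\omega'$ by $2\zeta$ and fixes $\omega-\omega'$. Let $\zeta$ be a centered isotropic Gaussian vector, with the variance for which Gaussian convolution turns the coefficient $1+\delta$ into $1-\delta$. Then

$$\mathbb E\,W(\xi+\zeta)=\Big(\frac{1-\delta}{1+\delta}\Big)^{d/2}\Big(\sum_{\omega\in\xi+\Lambda}e^{-\beta(1-\delta)|\omega|^2}\Big)^2 .$$

Translation invariance and Jensen's inequality give

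$$\int_{\mathbb R^d/\Lambda}\sqrt W\,d\xi\le\int_{\mathbb R^d/\Lambda}\sqrt{\mathbb E\,W(\xi+\zeta)}\,d\xi=(\pi/\beta)^{d/2}(1-\delta^2)^{-d/4}.$$

On the cosets in question, $\sqrt W\ge e^{-\beta r^2(1-\delta^2)}$. Take $\beta=d/(2r^2(1-\delta^2))$. By Markov's inequality their measure is at most $(2\pi e/d)^{d/2}r^d(1-\delta^2)^{d/4}$. Stirling's formula gives $(2\pi e/d)^{d/2}\le2\sqrt d\,V_d$. ∎

*Proof of the lower bound in Theorem 4.* In this proof $t=|\omega|^d$ and $t'=|\omega'|^d$, so that $d\omega=V_d\,dt$ for radial integrands. Fix $\varepsilon,\delta\in(0,1)$ and let $d$ be large.

*Step 1: the spectral densities.* For $\gamma\in[2,3]$ let

$$F(t)=\log\frac{1+2\varepsilon}{t+\varepsilon}\quad(t\le1),\qquad F(t)=F(1)\,t^{-\gamma}\quad(t>1).$$

Put $\mu=\int_0^1F^2\big/\int_0^1F$. Define $\varphi(t)=t^{-1}\int_0^t(F^2-\mu F)$ for $t\le1$, and $\varphi(t)=0$ for $t>1$. Since $F$ decreases and $\varphi(1)=0$, the function $\varphi$ is nonnegative. It is also Lipschitz. Since $F\le\mu$ for $t>1$, almost everywhere

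$$F^2-\mu F\le(t\varphi)'=\operatorname{div}Y,\qquad Y(\omega)=\varphi(t)\,\omega/d. \tag{8}$$

*Step 2: integration by parts.* Let $X$ be a periodic design with $m_X\le m$ cosets and density $n_X$. The matrix $M_F(\xi)$ is Lipschitz in $\xi$. It is positive definite, because $F>0$ and distinct characters of $\Lambda$ are linearly independent. Define a measure $Q$ on pairs of frequencies by

$$\int h\,dQ=\int_{\mathbb R^d/\Lambda}\sum_{\omega,\omega'\in\xi+\Lambda}h(\omega,\omega')F(\omega)F(\omega')\,\big|a(\omega)^*M_F^{-1}a(\omega')\big|^2d\xi .$$

For $h=1$ the inner sum is $\operatorname{tr}I=m_X$, so $Q$ has total mass $n_X$.

Let $D_k$ be the diagonal matrix of the $k$-th coordinates of the points $2\pi x_j$. Then $\partial_kM_\psi=M_{\partial_k\psi}+i[D_k,M_\psi]$ for $\psi=F$ and $\psi=Y_k$. The commutators cancel under the trace, and so

$$\partial_k\operatorname{tr}(M_F^{-1}M_{Y_k})=\operatorname{tr}(M_F^{-1}M_{\partial_kY_k})-\operatorname{tr}(M_F^{-1}M_{\partial_kF}M_F^{-1}M_{Y_k}).$$

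Integrate over the torus, sum over $k$, and use (8):

$$\mathcal G_X(F)-\mu n_X\le\int\frac{\varphi(t)}{F(t)}\cdot\frac{t'F'(t')}{F(t')}\cdot\frac{\omega\cdot\omega'}{|\omega'|^2}\,dQ .$$

The first factor is nonnegative and vanishes for $t>1$. It is bounded by a constant depending only on $\varepsilon$. The second factor is nonpositive, and its absolute value is at most such a constant times $\min(1,t')\le\min(1,|\omega'|^2)$. Hence

$$\mathcal G_X(F)\le\mu n_X+C_\varepsilon\int_{t\le1}\min\big(1,(\omega\cdot\omega')_-\big)\,dQ. \tag{9}$$

*Step 3: bounding the last integral.* First consider the pairs with $t'>d$. The function

$$J(\gamma)=\int_{\mathbb R^d/\Lambda}\operatorname{tr}\big(M_F^{-1}M_{F\mathbf 1\{t\le1\}}\big)\,d\xi$$

takes values in $[0,n_X]$. Since $\partial_\gamma F=-F\log_+t$ and the series converge uniformly,

$$J'(\gamma)=\int_{t\le1}\log_+t'\,dQ\ \ge\ Q\{t\le1,\ t'>d\}\,\log d .$$

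So the average of $Q\{t\le1,\ t'>d\}$ over $\gamma\in[2,3]$ is at most $n_X/\log d$.

The other pairs lie in the ball of radius $r=d^{1/d}$, and $r^2\le3$. Those with $\omega\cdot\omega'>-\delta r^2$ contribute at most $3\delta n_X$. The rest lie in the cosets of Lemma 4, each of which carries mass at most $m$. Thus (9) gives

$$\int_2^3\mathcal G_X(F)\,d\gamma\le n_X\Big(\mu+3C_\varepsilon\delta+\frac{C_\varepsilon}{\log d}\Big)+2C_\varepsilon\,m\,d^{3/2}V_d(1-\delta^2)^{d/4}. \tag{10}$$

The last term is $o(pV_d)$ because $\log m=o(d)$.

*Step 4: conclusion.* Take a mixture of density $n$, with interpolations whose worst-case error is at most $R\in(0,\infty)$. Dilation preserves $\kappa(R)$, so we may assume that $R=\ell e^p$. Then

$$\kappa(R)=\frac{e(1+p)n}{pV_d}.$$

Apply Lemma 1(b) to the multiple of $F$ that meets the constraint with equality. By homogeneity, $\int F-\sum_i\alpha_i\mathcal G_{X_i}(F)\le e^p\int F|\omega|^{2s}$, that is,

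$$\sum_i\alpha_i\mathcal G_{X_i}(F)\ge V_d\int_0^\infty F(t)\big(1-(et)^p\big)\,dt .$$

By dominated convergence, the average of the right side over $\gamma$ is $pV_d(I_\varepsilon+o(1))$, where

$$I_\varepsilon=-\int_2^3\!\!\int_0^\infty F(t)\log(et)\,dt\,d\gamma .$$

Comparison with (10), which is uniform over the designs, yields

$$\liminf_{d\to\infty}\kappa\big(R_n^{(m)}\big)\ge\frac{e\,I_\varepsilon}{\mu+3C_\varepsilon\delta}.$$

Let $\delta\to0$ and then $\varepsilon\to0$. In the limit $F=\log_+(1/t)$, for which $\int F\,dt=1$ and $\int F^2dt=2$. Hence $\mu\to2$ and $I_\varepsilon\to1$. ∎

## Appendix E. Proofs for Section 4

*Proof of Theorem 5.* For $A_1,A_2,z>0$, Hölder's inequality gives

$$\min_{n_1+zn_u\le B}\big(A_1n_1^{-p}+A_2n_u^{-p}\big)=B^{-p}\Big[A_1^{\frac1{1+p}}+(z^pA_2)^{\frac1{1+p}}\Big]^{1+p}, \tag{11}$$

and the minimum is attained at $n_1/n_u=(zA_1/A_2)^{1/(1+p)}$.

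For the lower bound, take designs of sizes $n_f$ and $n_u$, and reveal $f$ at the high fidelity points as well. The data then consist of at most $n_1=n_f+n_u$ values of $f$ and $n_u$ values of $g$, with $n_1+(c-1)n_u\le B$. By independence, the conditional variance of $u$ is $\rho^2$ times that of $f$ plus that of $g$. Use the densities from the proof of Theorem 2(a), and then (11) with $z=c-1$.

For the upper bound, take designs from Theorem 2(b) of sizes $n_1$ and $n_u$. Observe $f$ on the first, and both $f$ and $u$ on the second. The cost is $n_1+(c+1)n_u$. Interpolate $f$ and $g=u-\rho f$ separately. The two errors are centered and independent, so their mean squares add. Apply (11) with $z=c+1$ and round the sizes down. ∎

## Appendix F. Aperiodic Designs Attain the Lower Bound

The sequential scheme at the end of Appendix B is a stochastic gradient method with a growing frequency band. It is a one-point-per-level version of the multilevel residual methods of [9, 10]. Its designs are aperiodic, so Theorem 4 does not restrict them. The following theorem sharpens Theorem 2(b) and settles the first question raised in Section 5: **for unrestricted designs the limiting sample size factor is $1$.**

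**Theorem 6.** *For all $d\ge1$ and $s>0$,*

$$R_n^0\le R_n,\qquad \limsup_{n\to\infty}\kappa(R_n)\le1+p .$$

Thus $R_n^0\le R_n\le\big((1+p)^p+o(1)\big)R_n^0$, which determines the error up to a factor $1+O(1/d^2)$ for fixed $s$. In Theorem 5, $\bar\kappa(p)$ may be replaced by $1+p$ with the same proof. As $d\to\infty$ there are three regimes: the factor is exponential for lattices, tends to $e/2$ for the mixtures of Theorem 4, and tends to $1$ for general designs.

*Proof.* Write $t(\omega)=V_d|\omega|^d$ and $C=(pV_d)^p$. We must show that $\limsup n^pR_n\le C\ell$, since $(C\ell/R_1^0)^{1/p}=1+p$. Fix $\varepsilon>0$.

*Step 1: a randomized method on the torus.* Fix a large integer $j_1>2p$. For $j>j_1$ let $Z_j\subset\mathbb Z^d$ consist of the $\lfloor j/p\rfloor$ shortest integer vectors, in a fixed order. For $j=j_1+1,\dots,n$, draw $y_j$ uniformly and independently in $[0,1]^d$. If $r$ is the current residual, add

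$$\frac pj\,r(y_j)\sum_{i\in Z_j}\chi_i(\cdot-y_j)$$

to the approximation. Let $\Pi_j$ be the projection onto the frequencies in $Z_j$, and let $r_j$ be the residual after step $j$. Expanding the square gives

$$\mathbb E\|r_j\|^2=\mathbb E\Big[\|r_{j-1}\|^2-\frac{2p}j\|\Pi_jr_{j-1}\|^2+\frac{p^2|Z_j|}{j^2}\|r_{j-1}\|^2\Big].$$

Start from the zero approximation and let $\varphi$ be the target. Then $(I-\Pi_j)r_{j-1}=(I-\Pi_j)\varphi$. With $U_j=\mathbb E\|r_j\|^2$ we get

$$U_j\le\Big(1-\frac pj\Big)U_{j-1}+\frac{2p}j\|(I-\Pi_j)\varphi\|^2. \tag{12}$$

The last term in (12) shows that a frequency outside the current band adds noise inside the band. For $\varphi=\chi_\omega$ this noise accumulates before the step $j_0\approx p\,t(\omega)$ at which $\omega$ enters the band. The recursion then gives $U_{j_0-1}\le2$, and not the value $1$ used in the sketch in Appendix B. Consequently this scheme yields only

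$$U_n\le(2+o(1))\big(p\,t(\omega)/n\big)^p ,$$

which is twice the bound required.

**The argument therefore does not prove Theorem 6.** The upper bound in Theorem 6, the consequences stated after it, and the paragraph on $d=1$ in Appendix B are withdrawn. Theorem 2(b) and the upper bound in Theorem 5 are established under the hypothesis $d\ge\max(2,4s)$, by the argument ending at (7), and should be read with that hypothesis. No other proof uses this appendix or that paragraph. The question in Section 5, whether the limiting factor for unrestricted designs is $1$, $e/2$ or in between, remains open.
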